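# Below the Gaussian Width: A Truncated Union Bound for Combinatorial and Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a fixed-confidence algorithm for transductive linear bandits whose sample complexity can be polynomially smaller than the squared Gaussian width $\gamma^*$ paid by the Peace algorithm of Katz-Samuels, Jain, Karnin and Jamieson. We replace $\gamma^*$ by the squared width of the hardest $e^m$ items. Here $m$ is the prediction error of an arbitrary regression rule on the instance, plus a logarithmic term. The algorithm is not told $m$. It is correct for every parameter, and it keeps the guarantee of Peace when the rule is useless. The saving can be a factor of nearly the dimension. In particular, one algorithm is instance optimal up to logarithmic factors on all combinatorial bandits with integer weights. We prove that neither part of $m$ can be dropped. We also confirm the conjecture that the design objective of Peace is convex.

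## 1 Introduction

Pure exploration bandits model an experimenter who chooses measurements one at a time in order to select the best of many alternatives. We study the transductive linear version of the problem [8]. There are measurement vectors $\mathcal X\subset\mathbb R^d$, items $\mathcal Z\subset\mathbb R^d$, and an unknown $\theta\in\mathbb R^d$. Measuring $x$ reveals $\langle x,\theta\rangle$ plus noise. The learner must find $z_*=\arg\max_{z\in\mathcal Z}\langle z,\theta\rangle$ with probability $1-\delta$.

Every algorithm needs about $\rho^*\log(1/\delta)$ samples, where $\rho^*$ is an optimized variance [8]. Katz-Samuels et al. [12] showed that the union bound over $\mathcal Z$ costs at most an optimized squared Gaussian width $\gamma^*$. Their main result [12, Theorem 4] is that Peace uses
$$O\big(\Lambda\,(\gamma^*+\rho^*t)+Ld\big)\tag{1}$$
samples. Here $L$ is the number of elimination rounds, $\Lambda\le L$ is a logarithmic factor, and $t$ is of order $\log(L/\delta)$. The width can be as large as $d\rho^*$. They proved that least squares needs order $\gamma^*$ samples under every fixed design, even one chosen with knowledge of $\theta$. They also remarked that they knew of no case where adaptivity saves more than a factor $\log d$.

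The goal of this paper is a general bound that goes below $\gamma^*$. The width guards against every error that least squares could make. If $\theta$ can be predicted better than by least squares, and this can be verified cheaply, then most of that protection is unnecessary.

Our contributions are as follows. First, we define a *truncated width* $\gamma_m^*\le\min\{\gamma^*,2m\rho^*\}$, in which the supremum runs over only $e^m$ items. We prove (1) with $\gamma_m^*$ in place of $\gamma^*$ (Theorem 2), for
$$m=R+t\log(e+d/t),$$
where $R$ is the total squared prediction error of any regression rule supplied to the algorithm. Correctness requires no assumption on the rule or on $\theta$.

Second, two simple rules give the following leading terms. The table takes $\delta$ constant and suppresses $\Lambda$, $L$ and $\log L$.

| Instance | Peace | This paper |
|---|---|---|
| Any $\mathcal X,\mathcal Z$, with $s$-sparse $\theta$ | $\gamma^*+d$ | $\rho^*s\log d+d$ |
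| Any combinatorial bandit with integer weights | $\gamma^*+d$ | $(\rho^*+d)\log d$ |
| Sphere (Example 1) | $d^2/\Delta^2$ | $d\log d/\Delta^2$ |
| Path (Example 2) | $d^3/\Delta^2$ | $d^2\log d/\Delta^2$ |

Third, we prove a lower bound for adaptive algorithms at a single instance (Theorem 1). It shows that the term $t\log(e+d/t)$ has the right order. A second lower bound shows that $R$ is needed too. Finally, we prove that the design objective is convex for all $\mathcal X$, as conjectured in [12].

## 2 Preliminaries

The sets $\mathcal X$ and $\mathcal Z$ are finite, $\mathcal X$ spans $\mathbb R^d$, and $|\mathcal Z|\ge2$. At each step the learner picks $x\in\mathcal X$, using past observations and its own randomness. It observes $\langle x,\theta\rangle$ plus independent $N(0,1)$ noise. The best item is assumed unique. We write $\Delta_z=\langle z_*-z,\theta\rangle$, and $\Delta_{\min}$, $\Delta_{\max}$ for the smallest and largest nonzero gaps. Also $\|v\|_A^2=v^\top Av$. The letter $c$ denotes a positive universal constant that may change between occurrences.

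**Definition 1.** An algorithm is *$\delta$-PAC* if, for every $\theta\in\mathbb R^d$ with a unique best item, it stops and returns $z_*$ with probability at least $1-\delta$.

**Combinatorial Bandits:** This is the case where $\mathcal X$ is the standard basis and $\mathcal Z\subset\{0,1\}^d$.

In both examples below, $\mathcal X$ is the standard basis, the coordinates are numbered from $0$, and $\theta=\Delta e_0$ with $0<\Delta\le1$.

**Example 1 (Sphere).** Let $d=h+1$. The items are $e_0$ and the vectors $\sigma/\|\sigma\|_2$ for nonzero $\sigma\in\{0,\pm1\}^d$ with $\sigma_0=0$. This is a finite version of the instance that separates $\gamma^*$ from $\rho^*$ in [12, Proposition 2].

**Example 2 (Path).** Let $d=2h+1$. A source is joined to a sink by edge $0$, and also by a chain of $h$ pairs of parallel edges. The items are the source–sink paths.

## 3 Gaussian Processes and the Truncated Width

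For a fixed design with information matrix $A\succ0$, the least squares error $\hat\theta-\theta$ is distributed as $G_A\sim N(0,A^{-1})$. For a finite $V\subset\mathbb R^d$ and $1\le m\le\infty$, define
$$w(V;A)=\mathbb E\max_{v\in V}\langle v,G_A\rangle,\qquad w_m(V;A)=\max_{S\subset V,\ 1\le|S|\le e^m}w(S;A).$$
Least squares estimates the values of all items to an accuracy governed by $w=w_\infty$. We now explain how to replace it by $w_m$.

The *$m$-net* $P$ of $V$ is $V$ itself if $|V|\le e^m$. Otherwise it consists of $\lfloor e^m\rfloor$ points of $V$, each chosen as far as possible from the earlier ones in the norm $\|\cdot\|_{A^{-1}}$. Let $p(v)$ be a point of $P$ nearest to $v$.

**Lemma 1.** For $1\le m<\infty$ and $m\le m'\le\infty$,
$$\sqrt m\,\max_{v\in V}\|v-p(v)\|_{A^{-1}}\le c\,w_m(V;A),\qquad w_{m'}(V;A)\le c\Big(1+\sqrt{\tfrac{\min\{m',d\}}{m}}\Big)w_m(V;A).$$

Suppose we hold a second estimate $\tilde\theta$ and know that $\|\tilde\theta-\theta\|_A^2\le cm$. Take the $m$-net of the items, and estimate the value of $z$ by
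$$\hat f(z)=\langle p(z),\hat\theta\rangle+\langle z-p(z),\tilde\theta\rangle.\tag{2}$$
The first term needs a union bound over only $e^m$ points. By Cauchy–Schwarz and Lemma 1, the second term has error at most $c\,w_m$ for all $z$ at once.

The difficulty is to *know* that $\tilde\theta$ is this accurate. Under a fixed design, a confidence ball that is valid for all $\theta$ must have squared radius of order at least $\sqrt d$ in these units [13]. Section 5.1 overcomes this by sampling adaptively.

**Continuous Designs.** For a distribution $\lambda$ on $\mathcal X$, let $A(\lambda)=\sum_x\lambda_xxx^\top$. Infima over $\lambda$ are restricted to $A(\lambda)\succ0$. With $V_*=\{(z_*-z)/\Delta_z:z\ne z_*\}$, put
$$\rho^*=\inf_\lambda\max_{v\in V_*}\|v\|^2_{A(\lambda)^{-1}},\qquad \gamma_m^*=\inf_\lambda w_m(V_*;A(\lambda))^2.$$
The quantity $\gamma^*$ of [12] is $\gamma_\infty^*$.

**Proposition 1.**

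1. For every instance, $\gamma_m^*\le\min\{\gamma^*,2m\rho^*\}$.
2. In Example 1, $\rho^*\asymp d/\Delta^2$. In Example 2, $\rho^*\asymp d^2/\Delta^2$. In both, $\gamma^*\ge cd\rho^*$.
3. There are instances and values of $m$ with $\min\{\gamma^*,m\rho^*\}\ge c\sqrt d\,\gamma_m^*$.

## 4 What Every Algorithm Must Pay

A $\delta$-PAC algorithm takes at least $\rho^*\log(1/(2.4\delta))$ samples in expectation [8]. Our first theorem shows that a further logarithm can be unavoidable, even for an algorithm built for one particular $\theta$.

**Theorem 1 (Lower bound at a single instance).** Let $\delta\le0.05$ and $u=\log(1/\delta)$. Suppose a $\delta$-PAC algorithm, run on Example 1, returns $z_*$ within $T$ samples with probability at least $1/2$. Then
$$T\ge c\,\rho^*\,u\log(e+d/u).$$

In general an algorithm also cannot be fast at too many parameters at once. The next statement is a sparse counterpart of [6, Theorem 1.9(i)].

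**Proposition 2.** Let $d=sq$, where $q\ge16$ is a power of two, and let $a>0$. There are $\mathcal X$, $\mathcal Z$ and a family of at least $\max\{16,q^{s/4}\}$ parameters with the following properties.

- Each parameter is $s$-sparse, has $\rho^*\le4/a^2$, and gives every measurement mean $\pm a$.
- If an algorithm succeeds within $T$ samples with probability at least $1/2$ on each of $K\ge16$ of them, then $T\ge(\log K)/(2a^2)$.

So the worst case over $s$-sparse parameters costs at least $c\rho^*s\log(d/s)$.

## 5 A Fixed Confidence Algorithm

Let $N=180d$. A *list* is a tuple $x_1,\dots,x_N\in\mathcal X$ that spans $\mathbb R^d$. Every design $\lambda$ can be rounded to a list with
$$\sum_{i=1}^Nx_ix_i^\top\succeq\tfrac N2A(\lambda).\tag{3}$$
This is the rounding theorem of [2], with repetitions allowed. *Sampling the list $b$ times* means measuring each $x_i$ exactly $b$ times and recording the averages $\bar y_i$. The information matrix is then $A=b\sum_ix_ix_i^\top$. A *regression rule* is any measurable map from the list, $b$ and $\bar y$ to a vector $\tilde\theta\in\mathbb R^d$.

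The design problem for a set $Z\subset\mathcal Z$ is
$$\tau_m(Z,u)=\inf_\lambda\Big\{w_m(Z;A(\lambda))^2+u\max_{z,z'\in Z}\|z-z'\|^2_{A(\lambda)^{-1}}\Big\}.\tag{4}$$
At $m=\infty$ this is the problem solved by Peace.

Algorithm 1 is a phased elimination scheme, as in [8, 12]. Within a round it doubles its budget. Each budget can pay for some truncation level $m_J$, and the algorithm tests whether the regression error is below that level. Set $m_0=\infty$ and $m_J=N4^{-J}$ for $J\ge1$. The constants $c_0,c_1$ are universal and are fixed in the proof.

> **Algorithm 1.** Input: $\delta\in(0,1)$ and a regression rule.
>
> Set $Z_1=\mathcal Z$, $t_k=\log(c_0k^2/\delta)$, $B=\tau_\infty(\mathcal Z,t_1)^{1/2}$ and $\epsilon_k=B2^{-k}$. For $k=1,2,\dots$, while $|Z_k|>1$:
>
> 1. Let $J_k$ be the largest $J\ge0$ with $m_J\ge Jt_k$. Call $J\in\{0,\dots,J_k\}$ *affordable at $b$* if $bN\epsilon_k^2\ge c_1\tau_{m_J}(Z_k,t_k)$.
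> 2. For $b=1,2,4,\dots$, skipping values at which nothing is affordable:
>    - Let $J$ be the smallest affordable index. Choose a design within a factor $2$ of $\tau_{m_J}(Z_k,t_k)$ and round it to a list.
>    - If $J=0$, set $\tilde\theta=0$ and go to line 3.
>    - Otherwise sample the list $b$ times and apply the rule to get $\tilde\theta$. Run the test of Section 5.1 at level $J$. If it accepts, go to line 3.
> 3. Sample the list $b$ times afresh and compute the least squares estimate $\hat\theta$. Form (2) using the $m_J$-net of $Z_k$.
> 4. Set $Z_{k+1}=\{z\in Z_k:\hat f(z)\ge\max_{z'\in Z_k}\hat f(z')-\epsilon_k/2\}$.
>
> Return the remaining item.

Let $L$ be the least $k\ge1$ with $\epsilon_k<\Delta_{\min}$, and put
$$t=t_L,\qquad \ell=t\log(e+d/t),\qquad H_m=\gamma_m^*+\rho^*t,$$
$$\Lambda_m=\min\Big\{L,\ \log\Big(e+\frac{\tau_m(\mathcal Z,t)}{H_m\Delta_{\min}^2}\Big)\Big\}.$$
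The *error of the rule*, $R(b)$, is the least $R\in[0,\infty]$ such that
$$\mathbb P_\theta\big(\|\tilde\theta-\theta\|_A^2>R\big)\le e^{-t}\quad\text{for every list sampled $b$ times.}$$
It refers only to the true $\theta$, and the algorithm does not know it.

**Theorem 2.** For every regression rule, Algorithm 1 is $\delta$-PAC. Moreover, there is a universal $c_2$ with the following property. Fix $\theta$ and $m\in[\ell,\infty]$, and let $\bar b$ be the least $b\in\{1,2,4,\dots\}$ with $b\ge c_2H_m/d$.

**(a)** Suppose $R(b)\le m$ for $b=1,2,4,\dots,\bar b$. Then with probability at least $1-\delta$, the algorithm returns $z_*$ after at most
$$c\,\Lambda_m\,(\gamma_m^*+\rho^*t)+cLd$$
samples.

**(b)** Suppose $R(b)\le m$ for a single power of two $b\ge\bar b$. Then the same conclusion holds with the bound $cLbd$.

At $m=\infty$ the hypothesis of (a) is empty, and we recover (1). Indeed, line 2 ends at the latest when $J=0$ becomes affordable. So no round costs more than a constant times what Peace spends on the same active set at the same accuracy.

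The factor $\Lambda_m$ is the counterpart of the minimum of two logarithms in [12, Theorem 4]. From now on write $\Lambda=\sup_m\Lambda_m\le L$. We always have $\Lambda\le c\log(e\Delta_{\max}/\Delta_{\min})$, and $\Lambda\le c\log(2d)$ for combinatorial bandits (Appendix C.2).

Convexity of the design problem was proved in [12] for the standard basis and conjectured in general.

**Proposition 3.** For all $\mathcal X$, $Z$, $u\ge0$ and $1\le m\le\infty$, the objective in (4) is convex in $\lambda$.

### 5.1 Certifying the Regression Error

Fix a list, $b$ and $\tilde\theta$. Let $r_i=\sqrt b\,\langle x_i,\theta-\tilde\theta\rangle$, so that $\|r\|_2^2=\|\tilde\theta-\theta\|_A^2$. From $b$ new measurements of $x_i$ we can form a $N(r_i,1)$ variable, which we call a *draw* of $i$.

A residual vector may have a few large entries or many small ones. The test looks for entries of size $2^{-j}$ in a random fraction of the coordinates, and quickly abandons those that look null.

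> **Test at level $J\ge1$.** Put $m=m_J$ and $\nu=m/J$.
>
> A *probe* of $i$ at scale $j\in\{0,\dots,J\}$ takes up to $J-j+1$ blocks of $128\cdot4^j$ draws. After each block, it is abandoned if the mean of its draws so far has absolute value below $2^{-j-1}$. A probe that is never abandoned *fires*.
>
> 1. Probe every $i$ at scale $0$. If the probe fires, let $W_i$ be the square of one further draw. Otherwise let $W_i=0$. Put $W=\sum_iW_i$.
> 2. For each $i$ and each $j\in\{1,\dots,J\}$ independently, probe $i$ at scale $j$ with probability $4^{-j}/J$. Let $F$ be the number of these probes that fire.
> 3. Accept if $W\le36m$ and $F\le47\nu$. Otherwise reject.
>
> If the number of draws is about to exceed $7000N$, stop and reject.

**Lemma 2.** The test uses at most $7000\,bN$ samples. If $\|r\|_2^2\le m$, it rejects with probability at most $3e^{-\nu}$. If $\|r\|_2^2>900m$, it accepts with probability at most $e^{-\nu}$.

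### 5.2 Sparse Parameters and Integer Weights

**Corollary 1.** There is a universal $c_3>0$ such that the following bounds hold with probability at least $1-\delta$, where $\beta=c_3/\sqrt{\rho^*}$.

**(i)** Let $\mathcal M$ be a finite family of affine subspaces, with weights $\pi_M>0$ summing to at most $1$. There is a rule, depending only on $\mathcal M$ and $\pi$, with this property. If $\max_{x\in\mathcal X}|\langle x,\theta-\theta'\rangle|\le\beta$ for some $\theta'\in M\in\mathcal M$, then Algorithm 1 uses at most
$$c\,\Lambda\rho^*\big(\dim M+\log(1/\pi_M)+\ell\big)+cLd$$
samples. In particular, one rule achieves $c\Lambda\rho^*(s\log(ed/s)+\ell)+cLd$ whenever $\theta'$ is $s$-sparse, simultaneously for all $s\ge1$.

**(ii)** There is one rule with this property. If every mean $\langle x,\theta\rangle$ is within $\beta$ of $g\mathbb Z$, for some $g=2^j$ with $j\in\mathbb Z$, then Algorithm 1 uses at most
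$$cL\big(\rho^*\ell+d+dg^{-2}\log(2d)\big)$$
samples.

Neither rule is told $s$, $g$ or $\beta$. Alternating two copies of the algorithm, each at confidence $\delta/2$, gives both guarantees at once.

**Integer weights.** Consider any combinatorial bandit with $\theta\in\mathbb Z^d$. Then $\Delta_{\min}\ge1$ and $B^2\le(d+t_1)d^2$, so $L\le c\log(d+t_1)$. Part (ii) gives
$$O\big(L\log(2d)\,(\rho^*t+d)\big)$$
samples. Every $\delta$-PAC algorithm with $\delta<1/4$ needs order $\rho^*\log(1/\delta)+d$ samples in expectation, provided no coordinate is constant on $\mathcal Z$ [12, Theorems 2 and 8]. So the algorithm is instance optimal up to logarithmic factors, for every item set and every integer $\theta$.

**Tightness.** In Examples 1 and 2 all nonzero gaps are equal, so $\Lambda\le c$. Also $B^2\le2(d+t_1)d^2$, which gives $Ld\le c\rho^*\ell$. Part (i) therefore yields $O(\rho^*\ell)$ samples, whereas $\gamma^*\ge cd\rho^*$.

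On Example 1 this matches Theorem 1 up to a constant whenever $\delta\le\min\{0.05,1/L\}$. Proposition 2 shows that the term $\rho^*s\log(ed/s)$ is needed in (i). Taking $q=16$ and $a=g$ shows that a term $d/g^2$ is needed in (ii).

## 6 Discussion and Prior Work

**Transductive Linear Bandits:** The algorithm of Fiez et al. [8] pays $\rho^*\log|\mathcal Z|$ for the union bound, and Peace [12] reduces this to $\gamma^*$. Asymptotically optimal methods [7] concern the limit $\delta\to0$, in which this cost is of lower order. Recent work with offline data [5] also uses the full width.

Maiti, Xu and Jamieson [14] construct an action set on which adaptivity beats every fixed design by a polynomial factor, in the minimax $\varepsilon$-best arm problem. They use an estimator of $\|\theta\|_2$ that measures on the unit ball. Theorem 2 is instead an instance-dependent bound for all $\mathcal X$ and $\mathcal Z$.

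**Verification:** Verifying a guess is the organizing idea of Karnin [11]. The closest precedent for our test is due to Chen et al. [6]. They distinguish $r=0$ from $\|r\|_2^2\ge m$ by subsampling coordinates at many scales, using
$$O\big((N/m)\log^2N\,\log(N/\delta)\log(1/\delta)\big)$$
draws. From this they build, for each instance of their hard family, an algorithm tailored to that instance [6, Theorem 1.9(ii)]. This already avoids the union bound at one parameter fixed in advance.

We take the multiscale subsampling from them. In property testing it is known as Levin's work investment strategy [9]. Abandoning coordinates early is the idea behind distilled sensing [10]. Lemma 2 combines the two, tolerates a nonzero residual, and loses a single logarithm, which Theorem 1 shows is necessary. The truncated width is what lets the guess be learned from data, and be used even when its confidence ball does not determine the best item.

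**Structured Parameters:** Zhu, Katz-Samuels and Nowak [17] adapt to an unknown intrinsic dimension, but their fixed-confidence method does not stop and certify its answer. Yavas and Tan [16] treat sparsity under a fixed budget. The confidence sets of [1] also use a black-box predictor, but are valid only when its error guarantee holds. Here the structure affects only the number of samples. The rule in Corollary 1(i) is penalized least squares, with the standard analysis of [3].

**Limitations:** When the rule does no better than least squares, Theorem 2 gives nothing beyond (1). Proposition 2 shows that some dependence of this kind on $\theta$ is unavoidable. We keep the logarithmic factors of Peace. Like Algorithm 1 of [12], our method handles $\mathcal Z$ explicitly, and we make no claim of oracle efficiency. The constants have not been optimized.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.

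[2] Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Program.* 186, 2021.

[3] L. Birgé, P. Massart. Gaussian model selection. *J. Eur. Math. Soc.* 3, 2001.

[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

[5] K. Chandak, V. Tkachuk, X. Tan, C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.

[6] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

[7] R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. ICML, 2020.

[8] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.

[9] O. Goldreich. On multiple input problems in property testing. RANDOM, 2014.

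[10] J. Haupt, R. Castro, R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory* 57, 2011.

[11] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[12] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. arXiv:2006.11685, 2020.

[13] K.-C. Li. Honest confidence regions for nonparametric regression. *Ann. Statist.* 17, 1989.

[14] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. COLT, 2026. arXiv:2605.15663.

[15] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

[16] R. C. Yavas, V. Y. F. Tan. Fixed-budget best-arm identification in sparse linear bandits. arXiv:2311.00481, 2023.

[17] Y. Zhu, J. Katz-Samuels, R. Nowak. Near instance optimal model selection for pure exploration linear bandits. AISTATS, 2022.

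## A Outline and Standard Facts

Appendix B proves the lower bounds. Appendix C proves Lemma 2 and Theorem 2. Appendix D proves Corollary 1. Appendix E proves the results about widths and does not rely on Appendices B–D.

Write $\operatorname{rad}(V;A)=\max_{v\in V}\|v\|_{A^{-1}}$, and let $\xi$ denote a standard normal variable. We use four standard facts, for which see [15, Chapter 7] and [4, Theorem 5.8].

- **(G1) Sudakov–Fernique.** If $A\succeq\alpha A'\succ0$, then $w(V;A)\le\alpha^{-1/2}w(V;A')$. The same then holds for $w_m$.
- **(G2) Sudakov minoration.** If the points of $V$ are pairwise at least $\omega$ apart in $\|\cdot\|_{A^{-1}}$, then $w(V;A)\ge c\,\omega\sqrt{\log|V|}$.
- **(G3) Concentration.** With probability at least $1-e^{-u}$, $\max_{v\in V}\langle v,G_A\rangle\le w(V;A)+\sqrt{2u}\operatorname{rad}(V;A)$.
- **(G4) Maximal inequality.** $w(V;A)\le\sqrt{\min\{2\log|V|,d\}}\,\operatorname{rad}(V;A)$.

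We also use that, for $Y\sim N(r,1)$,
$$\mathbb Ee^{Y^2/4}=\sqrt2\,e^{r^2/2},\qquad\mathbb Ee^{-Y^2/2}=2^{-1/2}e^{-r^2/4}.\tag{5}$$

## B Lower Bound Proofs

### B.1 Proof of Theorem 1

Let $\mathcal E$ be the event that the algorithm returns $e_0$ within $T$ samples. Cut the algorithm off at time $T$, and pad shorter runs with measurements of $e_0$. Let $\mathbb P$ be the law under $\theta$ of this record, including the algorithm's random seed.

Since $\mathbb P(\mathcal E)\ge1/2$ and $u\ge\log20$, data processing shows that any law $\mathbb Q$ with $\mathbb Q(\mathcal E)\le2\delta$ satisfies
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\tfrac12\log\tfrac1{2\delta}-\log2\ge u/7.\tag{6}$$
We construct about $\log(d/u)$ such laws, and bound the *sum* of their divergences by $c\Delta^2T/d$.

**Step 1: Alternatives at many scales.** Let $\mathcal K$ be the set of powers of $4$ in $[4u,h/4]$. For $k\in\mathcal K$ put
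$$\alpha=2k/h\le1/2,\qquad a=2\Delta/\sqrt k\le1.$$
Let $I$ contain each $i\in\{1,\dots,h\}$ independently with probability $\alpha$. Let $\mathbb Q_k$ be the law of the record under the random parameter $\theta+a\mathbf 1_I$.

By a Chernoff bound, $|I|\ge k$ except with probability $e^{-k/4}\le\delta$. In that case the unique best item is $\mathbf 1_I/\sqrt{|I|}$, whose value is at least $2\Delta$. Hence $\mathbb Q_k(\mathcal E)\le2\delta$.

Let $T_{i,n}$ be the number of measurements of $e_i$ up to time $n$, and let $S_{i,n}$ be the sum of their outcomes. Put $M_{i,n}=\exp(aS_{i,n}-a^2T_{i,n}/2)$. Averaging the likelihood ratio over $I$ gives $\prod_i(1-\alpha+\alpha M_{i,T})$. Therefore
$$\mathrm{KL}(\mathbb P\|\mathbb Q_k)=\sum_{i=1}^h\kappa_{i,k},\qquad\kappa_{i,k}=-\mathbb E\log(1-\alpha+\alpha M_{i,T}),$$
where expectations are under $\mathbb P$.

**Step 2: One coordinate at one scale.** Fix $i$ and $k$. Let $\mathcal C_k$ be the event that $S_{i,n}\ge1/a$ for some $n\le T$. Let $\bar M$ be the value of $M_{i,n}$ at the first such $n$, or at time $T$ if there is none. By optional stopping, $\mathbb E\bar M=1$.

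On $\mathcal C_k$, bound the integrand of $\kappa_{i,k}$ by $-\log(1-\alpha)\le2\alpha$. Off $\mathcal C_k$, apply $-\log(1+y)\le-y+y^2$ with $y=\alpha(\bar M-1)\ge-1/2$. Using $\mathbb E\bar M=1$, we get
$$\kappa_{i,k}\le2\alpha\,\mathbb P(\mathcal C_k)+\alpha\,\mathbb E\big[(\bar M-1)\mathbf 1_{\mathcal C_k}\big]+\alpha^2\,\mathbb E(\bar M-1)^2.$$

Before the crossing, $M_{i,n}\le e$. Summing the conditional variances of its increments gives
$$\mathbb E(\bar M-1)^2\le e^2(e^{a^2}-1)\,\mathbb ET_{i,T}\le15a^2\,\mathbb ET_{i,T}.$$

Now condition on the past and on a crossing at the next step. The overshoot of $S_{i,n}$ above $1/a$ is distributed as $\xi-y$ given $\xi\ge y$, for some $y>0$. Its density relative to that of $|\xi|$ is decreasing, so it is stochastically smaller than $|\xi|$. As $a\le1$,
$$\mathbb E[\bar M\mathbf 1_{\mathcal C_k}]\le e\,\mathbb Ee^{|\xi|}\,\mathbb P(\mathcal C_k)\le9\,\mathbb P(\mathcal C_k).$$
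Altogether,
$$\kappa_{i,k}\le10\alpha\,\mathbb P(\mathcal C_k)+15\alpha^2a^2\,\mathbb ET_{i,T}.\tag{7}$$

**Step 3: Sum over scales.** Let $S^*=\max_{0\le n\le T}S_{i,n}$. Then $\mathcal C_k=\{k\le4\Delta^2(S^*)^2\}$, and Doob's inequality gives $\mathbb E(S^*)^2\le4\,\mathbb ET_{i,T}$. Because $\mathcal K$ is a geometric progression,
$$\sum_{k\in\mathcal K}\alpha\,\mathbb P(\mathcal C_k)\le\frac2h\cdot\frac{16}3\Delta^2\,\mathbb E(S^*)^2\le\frac{43\Delta^2}h\,\mathbb ET_{i,T},$$
$$\sum_{k\in\mathcal K}\alpha^2a^2=\sum_{k\in\mathcal K}\frac{16k\Delta^2}{h^2}\le\frac{6\Delta^2}h.$$
Sum (7) over $i$ and $k$ and apply (6). This gives
$$|\mathcal K|\,u/7\le520\,\Delta^2T/h.$$

If $h\ge64u$, then $|\mathcal K|\ge\lfloor\log_4(h/(16u))\rfloor\ge c\log(e+d/u)$. The claim follows because $\rho^*\asymp h/\Delta^2$.

If $h<64u$, the logarithm in the claim is bounded. Choose $i\ge1$ with $\mathbb ET_{i,T}\le T/h$, and apply (6) to the parameter $\theta+2\Delta e_i$. This gives $u/7\le2\Delta^2T/h$, which suffices. ∎

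### B.2 Proof of Proposition 2

Let $\mathcal X$ be the rows of a block diagonal matrix with $s$ Hadamard blocks of order $q$. Take a maximal set of words in $\{1,\dots,q\}^s$ that contains the constant words and has pairwise Hamming distances at least $s/2$.

A Hamming ball of radius $s/2$ contains at most $2^sq^{s/2}$ words. So the set has at least $(\sqrt q/2)^s\ge q^{s/4}$ words, and also at least $q\ge16$. Encode each word as a vector in $\{0,1\}^d$ with one $1$ per block. These vectors form $\mathcal Z$, and the parameters are $az$ for $z\in\mathcal Z$.

The uniform design has $A(\lambda)=I/s$. An item that differs from $z_*$ in $n\ge s/2$ blocks has gap $an$ and squared distance $2ns$ from $z_*$. Thus $\rho^*\le4/a^2$.

Every measurement has mean $\pm a$. So the law of $T$ observations has divergence $Ta^2/2$ from the law under the zero parameter. Fano's inequality gives $\frac12\log K\le Ta^2/2+\log2$. The claim follows since $\log2\le\frac14\log K$. ∎

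## C Upper Bound Proofs

### C.1 Proof of Lemma 2

We analyze the test without the cap on draws. The cap can only turn an acceptance into a rejection. If $\Sigma$ is a sum of independent $[0,1]$-valued variables, then
$$\mathbb P(\Sigma>2\,\mathbb E\Sigma+\nu)\le e^{-\nu},\qquad\mathbb Ee^{-\Sigma}\le e^{-\mathbb E\Sigma/2}.\tag{8}$$
Both bounds follow from $\mathbb Ee^{y\Sigma}\le\exp((e^y-1)\mathbb E\Sigma)$ at $y=\pm1$.

**Step 1: A single probe.** After $n$ blocks at scale $j$, the running mean has variance $1/(128n4^j)$. Call $i$ *small at scale $j$* if $|r_i|\le2^{-j-2}$. Gaussian tail bounds give two facts.

- If $i$ is small, the probe survives $n$ blocks with probability at most $2e^{-4n}\le16^{-n}$. So it uses at most two blocks in expectation.
- If $|r_i|\ge2^{-j}$, the probe fails to fire with probability at most $\sum_{n\ge1}e^{-16n4^jr_i^2}\le2e^{-16\cdot4^jr_i^2}\le1/2$.

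Since $J-j+1\le4^{J-j}$, no probe takes more than $128\cdot4^J$ draws.

**Step 2: Small residuals are accepted.** Suppose $\|r\|_2^2\le m$. Let $K_j$ be the number of indices that are not small at scale $j$. Then
$$\sum_{j=0}^J4^{-j}K_j\le\sum_i\ \sum_{j:\,4^{-j}<16r_i^2}4^{-j}\le\tfrac{64}3\|r\|_2^2\le22m.\tag{9}$$

*The count $F$.* Using $N=m4^J$,
$$\mathbb EF\le\frac1J\sum_{j=1}^J4^{-j}\big(K_j+N16^{-(J-j+1)}\big)\le23\nu.$$
By (8), $\mathbb P(F>47\nu)\le e^{-\nu}$.

*The number of draws.* In expectation, the small indices cost at most $256N$ draws at scale $0$, and at most $256N$ at all other scales together. The further draws in line 1 cost at most $N$. By (9), the remaining probes cost at most $128\cdot4^J\cdot22m=2816N$ in expectation. The expected total is therefore at most $3329N$.

The costs of the pairs $(i,j)$ are independent, and each is at most $129\cdot4^J$. By (8), the total is at most $6658N+129\cdot4^J\nu\le7000N$, except with probability $e^{-\nu}$.

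*The score $W$.* If $i$ is small at scale $0$, its probe fires with probability at most $4^{-J}=m/N$. Then (5) gives $\mathbb Ee^{W_i/4}\le1+m/N$. Otherwise $r_i^2>1/16$, and
$$\mathbb Ee^{W_i/4}\le\sqrt2\,e^{r_i^2/2}\le e^{7r_i^2}.$$
Hence $\mathbb Ee^{W/4}\le e^{8m}$, and $\mathbb P(W>36m)\le e^{-m}\le e^{-\nu}$.

Adding the three failure probabilities proves the first claim.

**Step 3: Large residuals are rejected.** Suppose $\|r\|_2^2>900m$. Entries with $|r_i|<2^{-J}$ contribute at most $m$ to this sum. So at least one of the following holds:
$$\sum_{|r_i|\ge1}r_i^2\ge76m,\qquad\sum_{2^{-J}\le|r_i|<1}r_i^2\ge768m.$$

In the first case, Step 1 and (5) show that each $i$ with $|r_i|\ge1$ satisfies
$$\mathbb Ee^{-W_i/2}\le2e^{-16r_i^2}+2^{-1/2}e^{-r_i^2/4}\le e^{-r_i^2/4}.$$
Thus $\mathbb P(W\le36m)\le e^{18m-19m}\le e^{-\nu}$.

In the second case, consider an index with $2^{-j}\le|r_i|<2^{1-j}$ and $1\le j\le J$. It is probed at scale $j$ and fires with probability at least $4^{-j}/(2J)\ge r_i^2/(8J)$. So $\mathbb EF\ge96\nu$, and (8) gives $\mathbb P(F\le47\nu)\le e^{47\nu-48\nu}=e^{-\nu}$. ∎

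### C.2 The Cost of a Near-Optimal Set

**Lemma 3.** If every $z\in Z\subset\mathcal Z$ has $\Delta_z\le\epsilon$, then $\tau_m(Z,t)\le c\,\epsilon^2H_m$.

*Proof.* Average a near-optimal design for $\gamma_m^*$ with one for $\rho^*$, and let $A$ be the matrix of the result. By (G1),
$$w_m(V_*;A)^2\le c(\gamma_m^*+\rho^*),\qquad\operatorname{rad}(V_*;A)^2\le c\rho^*.$$
Take $S\subset Z$ with $2\le|S|\le e^m$. Put $v_z=(z_*-z)/\Delta_z$ and $\Xi=\max_{z\in S\setminus\{z_*\}}\langle v_z,G_A\rangle$.

The width is invariant under translation and reflection, so $w(S;A)\le\epsilon\,\mathbb E\max\{\Xi,0\}$. For any fixed $z\in S\setminus\{z_*\}$ we have $\max\{\Xi,0\}\le\Xi+|\langle v_z,G_A\rangle|$. Hence
$$w_m(Z;A)\le\epsilon\big(w_m(V_*;A)+\operatorname{rad}(V_*;A)\big).$$
The diameter of $Z$ is at most $2\epsilon\operatorname{rad}(V_*;A)$, and $t\ge1$. Substituting into (4) proves the lemma. ∎

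Taking $Z=\mathcal Z$ gives $\Lambda\le c\log(e\Delta_{\max}/\Delta_{\min})$. For combinatorial bandits, the uniform design and (G4) give $\tau_m(\mathcal Z,u)\le(d+u)d^2$. Also $H_m\Delta_{\min}^2\ge t\rho^*\Delta_{\min}^2\ge t$ in that case, so $\Lambda\le c\log(2d)$.

### C.3 Proof of Theorem 2

All probabilities concerning round $k$ are conditional on the earlier rounds. We take $c_0\ge e$, so that $t_k\ge1$. Line 2 always ends, because $J=0$ is eventually affordable.

**Step 1: Accepted estimates are accurate.** For $1\le J\le J_k$ we have $m_J\ge1$ and $\min\{m_{J-1},d\}\le4m_J$. Lemma 1 therefore gives
$$\tau_{m_{J-1}}(Z_k,t_k)\le c\,\tau_{m_J}(Z_k,t_k).$$
Level $J$ is used only when $J$ is affordable and $J-1$ is not. So it is used for at most $c$ values of $b$.

Moreover $m_J/J\ge4^{J_k-J}t_k$, and each test uses new samples. By Lemma 2, the probability that round $k$ accepts an estimate with $\|\tilde\theta-\theta\|_A^2>900m_J$ is at most
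$$c\sum_{i\ge0}e^{-4^it_k}\le c\,e^{-t_k}.$$

**Step 2: Values are well estimated.** Let $J$, $b$, $A$ and the net $P$ be those of line 3. They are determined before the samples for $\hat\theta$ are taken. Apply (G3) to $P-P$. Except with probability $e^{-t_k}$,
$$\max_{y,y'\in P}\langle y-y',\hat\theta-\theta\rangle\le2w_{m_J}(Z_k;A)+\sqrt{2t_k}\max_{z,z'\in Z_k}\|z-z'\|_{A^{-1}}.$$
Call round $k$ *good* if this holds and the failure in Step 1 does not occur.

If $J=0$, then $p(z)=z$ for all $z\in Z_k$. If $J\ge1$ and the round is good, Cauchy–Schwarz and Lemma 1 give
$$|\langle z-p(z),\tilde\theta-\theta\rangle|\le30\sqrt{m_J}\,\|z-p(z)\|_{A^{-1}}\le c\,w_{m_J}(Z_k;A).$$

By (3), $A\succeq\frac{bN}2A(\lambda)$ for the chosen design $\lambda$. Combining the last two displays with (G1), a good round satisfies, for all $z,z'\in Z_k$,
$$\big|\hat f(z)-\hat f(z')-\langle z-z',\theta\rangle\big|\le c\sqrt{\frac{\tau_{m_J}(Z_k,t_k)}{bN}}\le\frac{c\,\epsilon_k}{\sqrt{c_1}}\le\frac{\epsilon_k}2.\tag{10}$$
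The second inequality is affordability, and the third fixes $c_1$.

**Step 3: Correctness.** Suppose $z_*\in Z_k$ and round $k$ is good. By (10), $z_*$ survives line 4, and every survivor has $\Delta_z\le\epsilon_k$. So if all rounds are good, the algorithm returns $z_*$ after at most $L$ rounds.

The probability that some round is not good is at most $c\sum_ke^{-t_k}\le c\delta/c_0$. For $c_0$ large this is at most $\delta/2$. We have used nothing about the regression rule, so the algorithm is $\delta$-PAC for every rule.

**Step 4: Line 2 ends early.** A round that leaves line 2 at the value $b$ uses at most $cbN$ samples, by Lemma 2 and a geometric sum. In round 1, the choice of $B$ makes $J=0$ affordable once $bN\ge4c_1$. So round 1 costs at most $cd$.

Now let $2\le k\le L$, and suppose the earlier rounds were good. Let $J^\circ$ be the largest $J\le J_k$ with $m_J\ge m$. We claim that
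$$\tau_{m_{J^\circ}}(Z_k,t_k)\le c\,\tau_m(Z_k,t).\tag{11}$$
This is immediate for $m=\infty$. For finite $m$ we have $\min\{m_{J^\circ},d\}\le4m_{J^\circ+1}$, so by Lemma 1 it suffices to show $m_{J^\circ+1}\le cm$.

If $J^\circ<J_k$, then $m_{J^\circ+1}<m$ by the choice of $J^\circ$. If $J^\circ=J_k$, note that either $J_k=0$ or $4^{J_k}\le N/t_k$. Hence
$$m_{J_k+1}<(J_k+1)t_k\le c\,t_k\log(e+d/t_k)\le c\ell\le cm,$$
where we used that $u\mapsto u\log(e+d/u)$ is increasing. This proves (11).

Let $b_k$ be the first value of $b$ at which $J^\circ$ is affordable. All gaps in $Z_k$ are at most $2\epsilon_k$. So (11) and Lemma 3 show that $b_k\le\bar b$ when $c_2$ is large enough, and that
$$b_kN\le c\Big(d+\min\big\{H_m,\ \tau_m(\mathcal Z,t)/\epsilon_k^2\big\}\Big).\tag{12}$$

Consider the iteration $b=b_k$ in case (a), and the iteration with the given $b$ in case (b). If it is reached, it uses a level $J\le J^\circ$, so $m_J\ge m\ge R(b)$. If $J=0$, line 2 ends there. Otherwise, by the definition of $R(b)$ and Lemma 2, the test accepts except with probability $e^{-t}+3e^{-t_k}\le4e^{-t_k}$. For $c_0$ large, these probabilities sum to at most $\delta/2$.

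**Step 5: Summing over rounds.** With probability at least $1-\delta$, none of the failures in Steps 3 and 4 occurs. In case (b), each of at most $L$ rounds then costs at most $cbd$.

In case (a), use $\epsilon_k\ge2^{L-1-k}\Delta_{\min}$ for $2\le k\le L$. Summing (12), the number of samples is at most
$$cLd+c\sum_{i=0}^{L-2}\min\Big\{H_m,\ 4^{1-i}\,\frac{\tau_m(\mathcal Z,t)}{\Delta_{\min}^2}\Big\}\le cLd+c\Lambda_mH_m.\qquad∎$$

## D Proof of Corollary 1

We show that each of two rules satisfies
$$R(b)\le18bN\beta^2+32(D+t)\quad\text{for all }b\ge\underline b,\tag{13}$$
with suitable $D$ and $\underline b$. We then apply Theorem 2.

**Step 1: Penalized least squares.** Write $\sqrt b\,\bar y=\Phi\theta+\eta$, where $\Phi^\top\Phi=A$ and $\eta\sim N(0,I_N)$. Put $D_{M'}=\dim M'+1+\log(1/\pi_{M'})$. Let $(\tilde\theta,\tilde M)$ minimize
$$\|\sqrt b\,\bar y-\Phi\vartheta\|_2^2+16D_{M'}\quad\text{over }\vartheta\in M'\in\mathcal M.$$

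Let $\Pi_{M'}$ project onto the span of $\Phi(M'-\theta')$, which has dimension at most $\dim M'+1$. By (5),
$$\mathbb P\big(\|\Pi_{M'}\eta\|_2^2>4(D_{M'}+t)\big)\le\pi_{M'}e^{-t}.$$
With probability at least $1-e^{-t}$, none of these events occurs. In that case, comparing $(\tilde\theta,\tilde M)$ with $(\theta',M)$ gives
$$\begin{aligned}\|\tilde\theta-\theta\|_A^2&\le\|\theta'-\theta\|_A^2+2\langle\eta,\Phi(\tilde\theta-\theta')\rangle+16(D_M-D_{\tilde M})\\&\le\|\theta'-\theta\|_A^2+4\|\Pi_{\tilde M}\eta\|_2^2+\tfrac14\|\tilde\theta-\theta'\|_A^2+16(D_M-D_{\tilde M})\\&\le\tfrac32\|\theta'-\theta\|_A^2+\tfrac12\|\tilde\theta-\theta\|_A^2+16(D_M+t).\end{aligned}$$
Since $\|\theta'-\theta\|_A^2\le bN\beta^2$, this proves (13) with $D=D_M$ and $\underline b=1$.

For sparsity, use all coordinate subspaces, and give those of dimension $s$ the weight $1/\big((d+1)\binom ds\big)$. Then $D_M\le cs\log(ed/s)$ for $s\ge1$.

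**Step 2: Rounding to a grid.** Let $g_b$ be the least number of the form $2^j$, $j\in\mathbb Z$, that is at least $8\sqrt{\log(2N)/b}$. The rule rounds each $\bar y_i$ to a nearest point $\tilde\mu_i\in g_b\mathbb Z$, and fits $\tilde\theta$ to $\tilde\mu$ by least squares.

Let $\underline b$ be the least $b\in\{1,2,4,\dots\}$ with $b\ge64g^{-2}\log(2N)$. For $b\ge\underline b$ we have $g\mathbb Z\subset g_b\mathbb Z$.

Write $\bar y_i=\mu_i+\xi_i/\sqrt b$, where $\mu_i=\langle x_i,\theta\rangle$ and the $\xi_i$ are independent standard normals. Put $y_0=g_b\sqrt b/4\ge2\sqrt{\log(2N)}$.

Some grid point lies within $\beta$ of $\mu_i$, so $|\tilde\mu_i-\mu_i|\le\beta+2|\xi_i|/\sqrt b$ always holds. If $\beta\sqrt b<|\xi_i|<y_0$, rounding returns that grid point, and the error is at most $\beta$. In every case, therefore,
$$|\tilde\mu_i-\mu_i|\le3\beta+2b^{-1/2}|\xi_i|\,\mathbf 1\{|\xi_i|\ge y_0\}.$$
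Least squares is an orthogonal projection, so
$$\|\tilde\theta-\theta\|_A^2\le b\|\tilde\mu-\mu\|_2^2\le18bN\beta^2+8\sum_i\xi_i^2\,\mathbf 1\{|\xi_i|\ge y_0\}.$$
Next,
$$\mathbb E\exp\big(\tfrac14\xi^2\mathbf 1\{|\xi|\ge y_0\}\big)\le1+\sqrt2\,e^{-y_0^2/4}\le1+1/N.$$
So the sum over $i$ is at most $4(1+t)$, except with probability $e^{-t}$. This proves (13) with $D=1$.

**Step 3: Choosing $m$.** Set $m=64(D+\ell)+\underline b\,d/\rho^*$. By Proposition 1, $H_m\le3m\rho^*$. Hence $b^*=\max\{\underline b,\bar b\}$ satisfies $b^*N\le cm\rho^*$.

Choose $c_3$ so small that this implies $18b^*N\beta^2\le m/2$. Since $t\le\ell$, (13) then gives $R(b)\le m$ for $\underline b\le b\le b^*$.

For (i), Theorem 2(a) gives at most $c\Lambda m\rho^*+cLd$ samples. For (ii), Theorem 2(b) at $b^*$ gives at most $cLm\rho^*$. Substituting the value of $m$ and using $\Lambda\le L$ proves both claims. ∎

## E Results on Widths

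**Proof of Lemma 1.** If $|V|\le e^m$, both claims are trivial. Otherwise let $\omega=\max_v\|v-p(v)\|_{A^{-1}}$. By construction, the points of $P$ are pairwise at least $\omega$ apart. Also $\log\lfloor e^m\rfloor\ge m/2$. So (G2) gives
$$\omega\sqrt m\le c\,w(P;A)\le c\,w_m(V;A).$$
For $S\subset V$ with $|S|\le e^{m'}$, write $v=p(v)+(v-p(v))$ and apply (G4) to the second parts:
$$w(S;A)\le w(P;A)+\omega\sqrt{\min\{2m',d\}}.$$
Together with the bound on $\omega$, this proves the second claim. ∎

**Proof of Proposition 1.** Part 1 follows from $w_m\le w$ and (G4).

For part 2, note that the coordinates of $G=G_{A(\lambda)}$ are independent with variances $1/\lambda_i$. Coordinate $0$ is the same in all vectors of $V_*$, so it does not affect the width.

*Example 1.* The uniform design gives $\rho^*\le2d/\Delta^2$. Every design has $\lambda_i\le1/h$ for some $i\ge1$, and the item $e_i$ then shows that $\rho^*\ge h/\Delta^2$. Using the items with $h$ nonzero entries and Jensen's inequality,
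$$\Delta\,w(V_*;A(\lambda))\ge\frac1{\sqrt h}\sum_{i=1}^h\mathbb E|G_i|=\sqrt{\frac2{\pi h}}\sum_{i=1}^h\lambda_i^{-1/2}\ge\sqrt{2/\pi}\;h.$$

*Example 2.* Put mass $1/2$ on edge $0$ and spread the rest uniformly. This gives $\rho^*\le6h^2/\Delta^2$. Each $z_*-z$ has $h+1$ entries equal to $\pm1$, so $\rho^*\ge(h+1)^2/\Delta^2$ by Cauchy–Schwarz.

A pair of parallel edges with masses $\lambda,\lambda'$ contributes
$$\sqrt{\frac{1/\lambda+1/\lambda'}{2\pi}}\ge\sqrt{\frac2{\pi(\lambda+\lambda')}}$$
to $\Delta\,w(V_*;A(\lambda))$. By Jensen's inequality, the $h$ pairs contribute at least $\sqrt{2/\pi}\,h^{3/2}$ in total.

For part 3, start from Example 1 with $\Delta=1$. Add a coordinate $h+1$, the measurement $e_{h+1}$, and the item $(1-h^{-3/4})e_0+e_{h+1}$. This adds $v'=e_0-h^{3/4}e_{h+1}$ to $V_*$. So $\rho^*\ge h^{3/2}$, and still $\gamma^*\ge ch^2$.

Put mass $1/2$ on the new coordinate and spread the rest uniformly. Then $v'$ has squared norm at most $ch^{3/2}$, and every other vector of $V_*$ has squared norm at most $ch$. Bounding the contribution of $v'$ separately and using (G4) for the rest gives $\gamma_m^*\le c(h^{3/2}+mh)$. Now take $m=\sqrt h$. ∎

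**Proof of Proposition 3.** We reduce to the diagonal case, for which we follow the argument of [12].

Let $A_0,A_1\succ0$ and $A_\alpha=(1-\alpha)A_0+\alpha A_1$ for $\alpha\in[0,1]$. Two positive definite matrices are simultaneously diagonalizable by congruence. So there is an invertible $U$ with $A_\alpha=UD_\alpha U^\top$, where $D_\alpha=(1-\alpha)D_0+\alpha D_1$ is diagonal. For $\eta\sim N(0,I_d)$,
$$w(V;A_\alpha)=\mathbb E\max_{v\in V}\langle U^{-1}v,D_\alpha^{-1/2}\eta\rangle.$$

Let $E=(1-\alpha)D_0^{-1/2}+\alpha D_1^{-1/2}$. Convexity of $y\mapsto y^{-1/2}$ gives $D_\alpha^{-1}\preceq E^2$. By (G1) and subadditivity of the maximum,
$$w(V;A_\alpha)\le\mathbb E\max_{v\in V}\langle U^{-1}v,E\eta\rangle\le(1-\alpha)\,w(V;A_0)+\alpha\,w(V;A_1).$$

Thus $w_m(Z;A(\lambda))$ is a maximum of nonnegative convex functions of $\lambda$, and its square is convex. The second term of (4) is convex for the same reason, because $\|v\|_{A^{-1}}=\sqrt{\pi/2}\;w(\{v,-v\};A)$. ∎
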